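# Non-parametric Streaming Classification with Optimal Memory Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many bits a one-pass learner must keep to attain the fast rates of non-parametric classification when it knows neither the smoothness $s$ of the regression function nor the noise exponent $\alpha$. On a stream of $T$ points in dimension $d$, the answer is $T^{(d-\theta)/(2s+d)}$, where $\theta=\min\{\alpha s,1\}$. For $\alpha>0$ this is polynomially less than the memory needed to estimate the regression function. Our algorithm selects its resolution by a disagreement test between base learners, each of which is tried on one small cell at a time. It also obeys a label budget, and for $s>1$ and $0<\alpha<1$ it improves on the known active learning rates. Finally, we show that the memory saving disappears if the noise condition allows a region of exact ties.

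## 1 Introduction

Many learning systems see each example once and keep only a summary of the past. For a parametric model, the size of this summary can be fixed in advance. A non-parametric model must grow with the stream, and how fast it should grow depends on the unknown target.

The theory of this growth has mostly concerned regression with known smoothness. There, memory of the order of the metric entropy at the minimax accuracy is necessary and, up to logarithms, sufficient [14, 20]. For $s$-smooth functions of $d$ variables this is $T^{d/(2s+d)}$ bits.

Classification should be cheaper. Under a low-noise condition with exponent $\alpha$, the excess risk can decay as fast as $T^{-s(1+\alpha)/(2s+d)}$ [1], and the regression function needs to be known accurately only where it is close to zero.

However, the learner must also find the right resolution. The usual methods train all candidate models and compare them, so they pay for the largest candidate even when the smallest is adequate. When the resource is communication, adaptation is known to carry an unavoidable cost [3, 17]. This leads to the question studied here: *How much memory do fast classification rates require when the smoothness and the noise exponent are unknown?*

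We show that $\tilde O(T^{(d-\theta)/(2s+d)})$ bits suffice, with $\theta=\min\{\alpha s,1\}$, and that no learner attaining these rates can use polynomially fewer. When $\alpha s\le1$ or $1/\alpha$ is an integer, the lower bound holds even if $s$ and $\alpha$ are known.

Our starting point is the model selection scheme of Awasthi, Dann, Gentile, Sekhari and Wang [2], which controls regret and label requests together. It runs complex base learners on a small share of the stream, and eliminates the simpler of two learners when they confidently disagree. Well-specified learners survive, which bounds the labels spent, while misspecified survivors do limited harm.

We apply this idea with memory in place of labels. A complex learner is run on a single random cell of the region that is still undecided, compared with its simpler neighbor, and then erased. A second ingredient is a bound on the number of grid cells in which a smooth function with low noise comes close to zero. This bound is the source of the exponent $\theta$.

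## 2 Preliminaries and Notation

Pairs $(x_t,y_t)\in[0,1)^d\times\{-1,+1\}$ are drawn i.i.d. from a distribution $\mathcal D$ with regression function $f(x)=\mathbb E[y\mid x]$. The excess risk of a classifier $\hat c$ is
$$\mathcal R(\hat c)=\mathbb E\big[\,|f(x)|\,\mathbf 1\{\hat c(x)f(x)<0\}\big].$$

Fix an integer $\rho\ge1$ and constants $\lambda>0$ and $c_0\ge1$. The class $\mathcal P(s,\alpha)$ consists of the distributions with the following properties.

- The marginal of $x$ has a density with values in $[1/\rho,\rho]$.
- With $k=\lceil s\rceil-1$, the function $f$ is $k$ times continuously differentiable on $[0,1]^d$, and its partial derivatives of order $k$ are $(s-k)$-Hölder with constant $\lambda$.
- The low-noise condition holds in the form used in [2, 10]:
$$\mathbb P(|f(x)|\le u)\le c_0u^\alpha\quad\text{for all }u>0.\tag{1}$$

We assume throughout that $\alpha\min\{s,1\}\le1$. Otherwise one label is optimal everywhere (see [5, 13]). The learner knows $d$, $\rho$, and an integer $r\ge0$ with $s\le r+1$.

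In each round the learner sees $x_t$, decides whether to query $y_t$, and updates its *state*, a bit string. The update may use the round number, fresh randomness and arbitrary computation. Only the state is carried to the next round, and the output $\hat c$ is a function of the final state. The *memory* $M$ is the largest length of the state during the run.

The learner may read $T\ge2$ points and query $N$ labels, where $1\le N\le T$. Ordinary supervised learning is the case $N=T$. Our bounds are expressed through
$$\theta=\min\{\alpha s,1\},\qquad \varepsilon=\max\Big\{T^{-\frac{s}{2s+d}},\;N^{-\frac{s}{2s+d-\theta}}\Big\}.$$
For a confidence level $\delta\in(0,1)$, let $L=\lceil\ln(8T^2/\delta)\rceil$. The notation $\tilde O$ hides powers of $L$ and constants depending on $d,r,\rho,\lambda,c_0,s,\alpha$.

A *cell of level* $j$ is one of the $K_j=2^{jd}$ half-open dyadic cubes of side $2^{-j}$. We write $Q_j(x)$ for the one containing $x$, and $\|\cdot\|_Q$ for the supremum norm on $Q$. Let $p_Q$ be the least-squares approximation of $f$, under $\mathcal D$ conditioned on $x\in Q$, by a polynomial of degree at most $r$. Lemma 8 in the appendix provides two standard tools.

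1. Every cell $Q$ of level $j$ satisfies
$$\|f-p_Q\|_Q\le C_12^{-js}.\tag{2}$$
2. There is a routine $\mathrm{Fit}(Q,\eta)$ that watches the stream for $2\rho K_jq$ rounds and queries at most $q=\lceil C_2L/\eta^2\rceil$ labels. With high probability it returns a polynomial within $\eta$ of $p_Q$ on $Q$. It keeps $O(\log q)$ bits, and $C_2$ depends only on $d,r,\rho$.

### 2.1 Related work

Zhang and Simon [20] and Quan and Lin [14] give one-pass regression estimators with nearly minimal memory for known smoothness. Kerem and Weiss [7] obtain compressed non-parametric classifiers, but they compress a sample that has already been stored. Hopkins et al. [6] study bounded-memory active learning with enriched queries. Szabó and van Zanten [17] and Cai and Wei [3] study adaptation with minimal communication. We know of no earlier determination of the memory needed for fast classification rates.

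The rate $T^{-s(1+\alpha)/(2s+d)}$ is due to Audibert and Tsybakov [1]. In active learning, Minsker [11] and Locatelli, Carpentier and Kpotufe [10] obtain the rate
$$N^{-\frac{s(1+\alpha)}{2s+d-\alpha\min\{s,1\}}}.\tag{3}$$
Their lower bounds match it for $s\le1$, and for $s>1$ with $\alpha=1$. Our results replace $\alpha\min\{s,1\}$ by $\min\{\alpha s,1\}$, which is strictly larger when $s>1$ and $0<\alpha<1$. The adaptive method of [10] runs a learner for every candidate smoothness on a fixed share of the labels, and is not designed to save memory.

Several of our tools come from earlier work.

- Shrinking an undecided region in phases follows [10, 11, 13]. For *known* $s\le1$, our memory bound is essentially implicit in the cell counts of [10, 13].
- The elimination scheme is adapted from [2], which builds on regret balancing [12]. Comparing resolutions goes back to Lepski [9].
- Using Rolle's theorem along lines to control zero sets is in the spirit of Yomdin [19].
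- The hard instances in Theorem 3 are variants of those in [1, 10, 11], and Theorem 4 uses Shamir's hide-and-seek argument [15].
- Kpotufe, Yuan and Zhao [8] showed that ties can remove the gains of active learning. Theorem 4 is a counterpart for memory.

## 3 Basic Algorithm

We first assume that $s$ and $\lambda$ are known. Set
$$J=\lceil\log_2T\rceil,\qquad T'=\frac{T}{J(J+1)},\qquad N'=\frac{N}{J(J+1)},$$
$$u_i=2^{-i},\qquad \eta_i=\frac{u_i}{12J},\qquad q_i=\lceil C_2L/\eta_i^2\rceil.$$
Algorithm 1 maintains an undecided region $U_i$. In phase $i$ it estimates $f$ there, and assigns a label wherever the estimate exceeds $u_i$ in absolute value.

> **Algorithm 1: Phased Selective Sampler.**
>
> **Initialization:** $U_1=[0,1)^d$.
>
> **For** $i=1,\dots,J$, as long as $\mathrm{vol}(U_i)>0$:
>
> 1. Let $\ell_i$ be the smallest $j\ge0$ with $C_12^{-js}\le\eta_i$.
> 2. Let $\mathcal C_i$ be the set of cells of level $\ell_i$ that meet $U_i$. Leave the loop if $2\rho K_{\ell_i}q_i>T'$ or $|\mathcal C_i|\,q_i>N'$.
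> 3. Run $\mathrm{Fit}(Q,\eta_i)$ for all $Q\in\mathcal C_i$ in parallel, and store the resulting piecewise polynomial $g_i$.
> 4. Set $U_{i+1}=\{x\in U_i:|g_i(x)|\le u_i\}$, and set $\hat c=\mathrm{sign}(g_i)$ on $U_i\setminus U_{i+1}$.
>
> **Output** $\hat c$, with label $+1$ on the points that remain undecided.

The stored functions $g_i$ determine the regions and the classifier, so these take no further memory. Proofs of all results are deferred to the appendix.

**Theorem 1.** *Let $\mathcal D\in\mathcal P(s,\alpha)$. Algorithm 1 reads at most $T$ points and queries at most $N$ labels. With probability at least $1-\delta$, both*
$$\mathcal R(\hat c)=\tilde O\big(\varepsilon^{1+\alpha}\big)\qquad\text{and}\qquad M=\tilde O\big(\varepsilon^{-(d-\theta)/s}\big).$$

The exponent $\theta$ reflects two regimes. Accuracy $\varepsilon$ calls for cells of side $h=\varepsilon^{1/s}$. The set $\{|f|\le h^s\}$ has volume $O(h^{\alpha s})$, so it contains $O(h^{\alpha s-d})$ whole cells. If it is thinner than a cell, it meets many cells that it does not contain, as a hypersurface meets $h^{1-d}$ cells. Lemma 1 shows that the larger of these two counts is an upper bound, up to logarithms. The reason is that a smooth function with many closely spaced crossings must be small between them, and (1) limits how often this can happen.

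The same count governs the labels. For example, when $d=s=2$ and $\alpha=1/2$, a long enough stream gives excess risk $\tilde O(N^{-3/5})$, whereas (3) gives $N^{-6/11}$.

## 4 Model Selection

Only Step 1 uses $s$ and $\lambda$. We replace it by a selection among base learners $0,1,\dots,J$, where learner $j$ fits polynomials on cells of level $j$.

Training a fine learner on all of $U_i$ could use far too much memory. Algorithm 2 instead gives every learner the same allowance of rounds and labels, and room for one cell. Learner $j$ thus works on a fraction of order $1/K_j$ of the stream. This plays the role of the sampling probabilities in [2], which also decrease with the learner's complexity.

> **Algorithm 2: Phased Selective Sampler with Model Selection.**
>
> Run Algorithm 1 with $\ell_0=0$ and with Step 1 replaced by the following.
>
> Set $\ell_i=\ell_{i-1}$. **For** $j=1,\dots,J$, perform
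> $$R_{i,j}=\Big\lfloor\min\Big\{\frac{T'}{2\rho K_jq_i},\frac{N'}{2q_i}\Big\}\Big\rfloor$$
> trials, one after another. In each trial:
>
> - Draw $z$ uniformly from $U_i$. Let $Q=Q_j(z)$ and $Q'=Q_{j-1}(z)$.
> - Run $\mathrm{Fit}(Q,\eta_i)$ and $\mathrm{Fit}(Q',\eta_i)$ in parallel, obtaining $\hat p$ and $\hat p'$.
> - *(Disagreement test.)* If $\|\hat p-\hat p'\|_Q>3\eta_i$, eliminate all learners below $j$ by setting $\ell_i\leftarrow\max\{\ell_i,j\}$.
> - Erase both fits.

Estimation error alone cannot trigger the test. A learner that is accurate enough is therefore never eliminated, and this bounds the memory. A learner that is too coarse may survive, but only if its errors occupy a small fraction of $U_i$. Since $U_i$ shrinks like $u_i^\alpha$, these errors are compatible with the fast rate.

**Theorem 2.** *Let $\mathcal D\in\mathcal P(s,\alpha)$. Algorithm 2 uses none of $s,\alpha,\lambda,c_0$. It reads at most $T$ points and queries at most $N$ labels. With probability at least $1-\delta$, both*
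$$\mathcal R(\hat c)=\tilde O\big(\varepsilon^{1+\alpha}+1/N\big)\qquad\text{and}\qquad M=\tilde O\big(\varepsilon^{-(d-\theta)/s}\big).$$
*The term $1/N$ can be dropped if $N=T$, or $d\ge2$, or $\alpha\le1$. In particular, for $N=T$,*
$$\mathcal R(\hat c)=\tilde O\Big(T^{-\frac{s(1+\alpha)}{2s+d}}\Big)\qquad\text{and}\qquad M=\tilde O\Big(T^{\frac{d-\theta}{2s+d}}\Big).\tag{4}$$

For a Lipschitz regression function in the plane with $\alpha=1$, the memory is $\tilde O(T^{1/4})$, compared with $T^{1/2}$ for estimating $f$. When $d=1$ and $\alpha s\ge1$, it is polylogarithmic.

The result also gives an online guarantee with no known horizon. Restart the algorithm on epochs of length $2^e$, with confidence $\delta/(e(e+1))$, and predict with the output of the previous epoch. The excess risks over the first $T$ rounds then sum to $\tilde O(T^{1-s(1+\alpha)/(2s+d)})$, and the memory still obeys (4).

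## 5 Lower Bounds

In this section, $c_0$ is assumed to exceed a constant depending on $d,s,\alpha,\lambda$. The learner may know all parameters.

**Theorem 3.** *Suppose that $\alpha s\le1$ or that $1/\alpha$ is an integer. There is $c>0$ such that, for all $T,N$, all integers $m\ge1$ and every learner, some $\mathcal D\in\mathcal P(s,\alpha)$ has the following property. With probability at least $1/20$, either $M>m$ or*
$$\mathcal R(\hat c)\ge c\,\max\big\{\varepsilon,\;m^{-s/(d-\theta)}\big\}^{1+\alpha}.$$
*The second entry of the maximum is omitted when $d=\theta=1$.*

In these cases the risk $\varepsilon^{1+\alpha}$ is optimal, and reaching it up to logarithms requires $\varepsilon^{-(d-\theta)/s}$ bits up to logarithms.

In every remaining case, $s>1$ and $1/s<\alpha<1$. Then $\mathcal P(s,1)\subseteq\mathcal P(s,\alpha)$, and the two classes have the same $\theta$ and $\varepsilon$. A learner that attains the fast rate on $\mathcal P(s,1)$ must therefore use about $\varepsilon^{-(d-1)/s}$ bits on some member of $\mathcal P(s,\alpha)$. Hence **the memory exponent in (4) is optimal for every $(s,\alpha)$ among learners that attain the fast rates adaptively.**

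Theorem 3 only uses the size of the final state. In general, finding a good classifier can take more memory than writing it down. Let $\mathcal P^\circ(s,\alpha)$ be defined like $\mathcal P(s,\alpha)$, but with (1) weakened, as in [1], to
$$\mathbb P(0<|f(x)|\le u)\le c_0u^\alpha.$$

**Theorem 4.** *Suppose that $\alpha s\le1$. There is $c>0$ such that, for all large $T$, all integers $1\le m\le T^{d/(2s+d)}$ and every learner, some $\mathcal D\in\mathcal P^\circ(s,\alpha)$ has the following property. With probability at least $1/20$, either $M>m$ or*
$$\mathcal R(\hat c)\ge c\,\big(mT\log^2T\big)^{-\frac{s(1+\alpha)}{2s+2d}}.$$

With unlimited memory, the rate in (4) remains attainable on $\mathcal P^\circ(s,\alpha)$ [1]. By Theorem 4 it then costs $T^{d/(2s+d)}$ bits up to logarithms, as much as regression. So condition (1) cannot be weakened in this way in Theorems 1 and 2.

## 6 Conclusions and Further Directions

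Fast classification rates can be attained in one pass, without knowledge of the smoothness or the noise exponent, in essentially the memory needed to write down the answer. Elimination by disagreement makes this possible because it can be carried out one cell at a time.

Some questions remain.

1. We have not optimized the logarithmic factors or the computation within a round.
2. When $\alpha s>1$ and $1/\alpha$ is not an integer, a learner tailored to that single $\alpha$ may do better. Our memory lower bound there applies to learners that also attain the rate for $\alpha=1$.
3. We have not determined whether the extra term $1/N$ is needed when $d=1$, $\alpha>1$ and labels are scarce.

## A Appendix

Sections A.1 to A.3 prove the theorems in order. Section A.4 contains the local fitting lemma and three cited facts.

The letters $C,c$ denote positive constants depending only on $d,r,\rho,\lambda,c_0,s,\alpha$, and $\Lambda$ denotes a factor of the form $CL^C$. All three may change from line to line. We often use $J\le L$ and
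$$\mathrm{vol}\{|f|\le u\}\le\rho c_0u^\alpha,\qquad T\ge\varepsilon^{-2-d/s},\qquad N\ge\varepsilon^{-2-(d-\theta)/s}\ge\varepsilon^{-2}.\tag{5}$$

### A.1 Proofs for Section 3

We begin with the geometric estimate.

**Lemma 1.** *Let $h=2^{-j}$ and $A\ge1$. At most $CA^\alpha(j+1)^2h^{\theta-d}$ cells of level $j$ contain a point where $|f|\le Ah^s$.*

*Proof.* If $s\le1$, then $|f|\le CAh^s$ throughout each such cell. By (5), there are at most $CA^\alpha h^{\alpha s-d}$ of them.

Now let $s>1$, so that $k\ge1$. For such a cell $Q$, put $a=\|f\|_Q$. The cells with $a\le2Ah^s$ are counted by volume as before, and $h^{\alpha s-d}\le h^{\theta-d}$. Call the other cells *steep*.

Let $\kappa=\big(\frac{8d+3}{8d+1}\big)^{1/3}$. A *$v$-passage* is an open segment parallel to a coordinate axis on which $|f|$ takes both values $v$ and $\kappa v$. We measure sets of parallel lines by $(d-1)$-dimensional volume, which is counting measure if $d=1$.

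*Step 1: a steep cell contains many passages.* Let $\pi$ be the Taylor polynomial of $f$ of degree $k$ at a corner of $Q$. Then $\|f-\pi\|_Q\le Ch^s$ and $\|\nabla f-\nabla\pi\|_Q\le Ch^{s-1}$. Equivalence of norms on polynomials gives $\|\nabla\pi\|_Q\le C\|\pi\|_Q/h$. Since $h^s\le a$, it follows that
$$\|\nabla f\|_Q\le Ca/h.\tag{6}$$

The closure of $Q$ contains a point with $|f|\le a/2$ and a point with $|f|=a$. Move from the first to the second one coordinate at a time. Along one of these $d$ segments, say from $z$ to $z'$, the function $\max\{|f|,a/2\}$ rises by at least $a/(2d)$. With $b=\max\{|f(z)|,a/2\}\in[a/2,a]$, we get
$$|f(z)|\le b,\qquad |f(z')|\ge b\big(1+\tfrac1{2d}\big).$$

By (6), translating this segment orthogonally by at most $ch$, within the closure of $Q$, changes the endpoint values by at most $b/(8d)$. Let $v$ be the smallest integer power of $\kappa$ exceeding $b(1+\frac1{8d})$. Then $\kappa v<b(1+\frac3{8d})$, so each translate is a $v$-passage.

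Thus $Q$ contains $v$-passages on a set of parallel lines of measure at least $ch^{d-1}$. Moreover $h^s\le v\le1$, so only $C(j+1)$ values of $v$ can occur.

*Step 2: an average line has few passages.* Fix a direction and a value $v\ge h^s$. Let $g$ be the restriction of $f$ to a line in this direction. Given disjoint $v$-passages on the line, group them into runs of $2k+1$ consecutive passages, leaving at most $2k$ over. Let $I$ be the interval spanned by a run, and let $H$ be its length.

For some sign $\sigma$, the function $g-\sigma v$ has $k+1$ distinct zeros in $I$. By Rolle's theorem, each of $g',\dots,g^{(k)}$ vanishes somewhere in $I$. Hence $|g^{(k)}|\le\lambda H^{s-k}$ on $I$, and integrating $k$ times gives
$$|g-\sigma v|\le\lambda H^s\quad\text{on }I.$$
Since $|g|=\kappa v$ somewhere in $I$, we have $(\kappa-1)v\le\lambda H^s$. Therefore $H\ge ch$, and $|g|\le CH^s$ on all of $I$.

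The intervals of different runs are disjoint. So the number of runs with $2^{-e-1}<H\le2^{-e}$ is at most $2^{e+1}$ times the length of $\{|g|\le C2^{-es}\}$. By Fubini's theorem and (5), the number of disjoint $v$-passages, integrated over lines, is at most
$$C+C\sum_{0\le e\le j+C}2^{e(1-\alpha s)}\le C(j+1)h^{\theta-1}.$$

On almost every line, passages from different cells are disjoint. Summing over the $d$ directions and the $C(j+1)$ values of $v$, and dividing by $ch^{d-1}$, bounds the number of steep cells by $C(j+1)^2h^{\theta-d}$. ∎

The rest of this section applies to both algorithms. Step 3 uses at most $T'$ rounds and $N'$ labels, and so do the trials for one level in one phase. There are at most $J(J+1)$ such stages, so the budgets $T$ and $N$ are always respected.

Each call to Fit is allotted at least one label, so there are at most $T$ calls. Each call uses points that arrive after its cell has been chosen. Let $\mathcal E$ be the event that every call meets its accuracy. By Lemma 8, $\mathbb P(\mathcal E)\ge1-2Te^{-L}$.

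Write $h_i=2^{-\ell_i}$. Call phase $i$ *completed* if Step 3 is executed, and in that case let
$$B_i=\{x\in U_i:|g_i(x)-f(x)|>u_i\}.$$
Set $B_0=\emptyset$. By Step 4 (and by $|f|\le1$ when $i=1$),
$$|f|\le4u_i\quad\text{on }U_i\setminus B_{i-1}.\tag{7}$$

Lemmas 2 to 5 assume $\mathcal E$ and the following two properties of the chosen levels.

**(P1)** The levels $\ell_i$ are nondecreasing, and $\eta_i\le Ch_i^s$.

**(P2)** In each completed phase with $u_i\ge2C_1T^{-s}$,
$$\mathrm{vol}(B_i)\le\Lambda\Big(\frac{u_i^{-2-d/s}}{T}+\frac{u_i^{-2}}{N}\Big)\mathrm{vol}(U_i).$$

**Lemma 2.** *Whenever $\mathcal C_i$ is defined, $|\mathcal C_i|\le h_i^{-d}\,\mathrm{vol}(U_i)+\Lambda h_i^{\theta-d}$.*

*Proof.* The first term bounds the number of cells contained in $U_i$. Let $Q$ be any other cell of $\mathcal C_i$. We have $U_i=\bigcap_{l<i}V_l$, where $V_l$ is the set of points in cells of $\mathcal C_l$ at which $|g_l|\le u_l$. So for some $l<i$, the cell $Q$ meets $V_l$ without being contained in it.

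Since $\ell_l\le\ell_i$, the cell $Q$ lies inside a single cell $\tilde Q\in\mathcal C_l$, on which $g_l$ is a polynomial. The polynomial $g_l^2-u_l^2$ takes both positive and nonpositive values on $Q$. It is therefore not identically zero, and it has a zero in $Q$. By Fact A, each $\tilde Q$ contains at most $C(h_l/h_i)^{d-1}$ such cells $Q$.

At a point of $\tilde Q\cap V_l$, the event $\mathcal E$, (2) and (P1) give
$$|f|\le u_l+\eta_l+C_1h_l^s\le CJh_l^s.$$
Phase $l$ was completed, so $K_{\ell_l}\le T$ and $\ell_l\le J$. By Lemma 1, there are at most $\Lambda h_l^{\theta-d}$ such cells $\tilde Q$.

Phase $l$ thus accounts for at most $\Lambda h_l^{\theta-1}h_i^{1-d}$ cells $Q$. This is at most $\Lambda h_i^{\theta-d}$, because $\theta\le1$ and $h_l\ge h_i$. Summing over $l$ finishes the proof. ∎

Let $\bar\varepsilon=A_0L^{A_0}\varepsilon$ for a large constant $A_0$. Call phase $i$ *early* if $u_i\ge\bar\varepsilon$, and let $i^*\ge0$ be the number of such indices $i\ge1$. Since $\varepsilon\ge T^{-1/2}>u_J$, we have $i^*<J$.

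**Lemma 3.** *If $A_0$ is large enough, then:*

*(a) $\mathrm{vol}(U_i)\le Cu_i^\alpha$ for every $i\le i^*+1$ for which $U_i$ is defined.*

*(b) Every early phase that starts is completed, and satisfies $|\mathcal C_i|\le\Lambda u_i^{-(d-\theta)/s}$.*

*Proof.* The factors $\Lambda$ in this proof do not depend on $A_0$.

(a) Since $\varepsilon\ge T^{-s}$, property (P2) applies to completed early phases once $A_0\ge2C_1$. By (5), its factor is at most $\Lambda(\varepsilon/\bar\varepsilon)^2$, which is at most $2^{-\alpha-1}$ for large $A_0$. Then (7) gives
$$\mathrm{vol}(U_{i+1})\le\rho c_0(4u_{i+1})^\alpha+2^{-\alpha-1}\mathrm{vol}(U_i).$$
The claim follows by induction, with $C=2\rho c_04^\alpha$.

(b) By (P1), $1/h_i\le\Lambda u_i^{-1/s}$. Lemma 2, part (a) and $\alpha\ge\theta/s$ give the bound on $|\mathcal C_i|$. As $q_i\le\Lambda u_i^{-2}$, (5) yields
$$2\rho K_{\ell_i}q_i\le\Lambda u_i^{-2-d/s}\le\Lambda(\varepsilon/\bar\varepsilon)^2T,$$
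$$|\mathcal C_i|\,q_i\le\Lambda u_i^{-2-(d-\theta)/s}\le\Lambda(\varepsilon/\bar\varepsilon)^2N.$$
For large $A_0$ these are at most $T'$ and $N'$, so the algorithm does not stop at Step 2. ∎

From now on $A_0$ is fixed, so $\bar\varepsilon=\tilde O(\varepsilon)$.

**Lemma 4 (Excess risk).** *With the sum taken over completed early phases,*
$$\mathcal R(\hat c)\le c_0(4\bar\varepsilon)^{1+\alpha}+4\rho\sum_iu_i\,\mathrm{vol}(B_i).$$

*Proof.* Suppose that $x$ lies in some early $B_i$, and take the first such $i$. Then $|f(x)|\le4u_i$ by (7). These points contribute at most the second term.

Now suppose that $x$ lies in no early $B_i$. If it is labeled in an early phase $i$, then $|g_i(x)|>u_i\ge|g_i(x)-f(x)|$, so its label is correct. Otherwise, by Lemma 3(b), it lies in a null set or in $U_{i^*+1}$. In the latter case (7) gives $|f(x)|\le4u_{i^*+1}<4\bar\varepsilon$. By (1), these points contribute at most the first term. ∎

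**Lemma 5 (Memory).** *We have $M=\tilde O(\varepsilon^{-(d-\theta)/s})$.*

*Proof.* Every executed fit has $q_i\le T$. A cell index, a running fit and a stored polynomial therefore take $O(\log T)$ bits each. The counters and the current trial also take $O(\log T)$ bits. It remains to bound $|\mathcal C_i|$ in completed phases. Lemma 3(b) covers the early ones, so let $u_i<\bar\varepsilon$.

If $\varepsilon=N^{-s/(2s+d-\theta)}$, the label check in Step 2 gives
$$|\mathcal C_i|\le N/q_i\le N\bar\varepsilon^2=\tilde O(\varepsilon^{-(d-\theta)/s}).$$

Otherwise $\varepsilon=T^{-s/(2s+d)}$. The time check in Step 2 and (P1) give $h_i^{-d}\le T\eta_i^2\le CTh_i^{2s}$, so $h_i^s\ge c\varepsilon$. Also $\mathrm{vol}(U_i)\le\mathrm{vol}(U_{i^*+1})\le C\bar\varepsilon^\alpha$. By Lemma 2,
$$|\mathcal C_i|=\tilde O\big(\varepsilon^{\alpha-d/s}+\varepsilon^{-(d-\theta)/s}\big)=\tilde O(\varepsilon^{-(d-\theta)/s}).\qquad∎$$

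**Proof of Theorem 1.** The levels of Algorithm 1 are nondecreasing. By minimality, either $\ell_i=0$ or $\eta_i<C_12^sh_i^s$, so (P1) holds. On $\mathcal E$, we have $|g_i-f|\le2\eta_i\le u_i$ throughout $U_i$. Hence every $B_i$ is empty and (P2) holds. Lemmas 4 and 5 give the result. ∎

### A.2 Proofs for Section 4

For a cell $Q$ of level $j\ge1$ with parent $Q'$, let $D_Q=\|p_Q-p_{Q'}\|_Q$. By (2),
$$D_Q\le C_1(1+2^s)2^{-js}.\tag{8}$$
On $\mathcal E$, the test statistic in phase $i$ is within $2\eta_i$ of $D_Q$. So the test triggers only if $D_Q>\eta_i$, and it always triggers if $D_Q>5\eta_i$.

**Lemma 6 (The selected learner is not too fine).** *On $\mathcal E$, Algorithm 2 satisfies (P1).*

*Proof.* The levels are nondecreasing by construction. If $\ell_i=0$, then $\eta_i\le1=h_i^s$. Otherwise, a test on a cell $Q$ of level $\ell_i$ triggered in some phase $l\le i$. Then $\eta_i\le\eta_l<D_Q\le Ch_i^s$ by (8). ∎

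Define
$$W_{i,j}=\{x\in U_i:D_{Q_j(x)}>5\eta_i\}.$$
Let $\mathcal E'$ be the event that, for every phase $i$ that starts and every level $j$, either some trial at level $j$ draws $z\in W_{i,j}$, or
$$R_{i,j}\,\mathrm{vol}(W_{i,j})\le L\,\mathrm{vol}(U_i).$$
Given the history before phase $i$, the draws are independent and uniform on $U_i$. Each pair $(i,j)$ therefore fails with probability at most $e^{-L}$. Consequently,
$$\mathbb P(\mathcal E\cap\mathcal E')\ge1-(2T+J^2)e^{-L}\ge1-\delta.$$

**Lemma 7 (The selected learner is accurate on most of $U_i$).** *On $\mathcal E\cap\mathcal E'$, Algorithm 2 satisfies (P2).*

*Proof.* Let $x\in U_i$ lie in no $W_{i,j}$ with $j>\ell_i$. Telescoping from level $\ell_i$ to level $J$ and using (2),
$$|g_i(x)-f(x)|\le\eta_i+5J\eta_i+C_12^{-Js}\le u_i/2+C_1T^{-s}\le u_i.$$
Hence $B_i\subseteq\bigcup_{j>\ell_i}W_{i,j}$.

For $j>\ell_i$, no test at level $j$ triggered in phase $i$, so no draw at that level landed in $W_{i,j}$. For every $w>0$ we have $\min\{1,L/\lfloor w\rfloor\}\le2L/w$. Thus $\mathcal E'$ gives
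$$\frac{\mathrm{vol}(W_{i,j})}{\mathrm{vol}(U_i)}\le2L\max\Big\{\frac{2\rho K_jq_i}{T'},\frac{2q_i}{N'}\Big\}\le\Lambda u_i^{-2}\Big(\frac{K_j}{T}+\frac1N\Big).$$
If $W_{i,j}$ is nonempty, then (8) implies $K_j\le\Lambda u_i^{-d/s}$. Summing over $j$ proves (P2). ∎

**Proof of Theorem 2.** Work on $\mathcal E\cap\mathcal E'$, where (P1) and (P2) hold. Lemma 5 gives the memory bound. In a completed early phase, (P2) and Lemma 3(a) give
$$u_i\,\mathrm{vol}(B_i)\le\Lambda\Big(\frac{u_i^{\alpha-1-d/s}}{T}+\frac{u_i^{\alpha-1}}{N}\Big).$$

We have $\alpha\le\max\{1,1/s\}\le1+d/s$ and $u_i\ge\varepsilon$. By (5), the first fraction is therefore at most $\varepsilon^{1+\alpha}$. The second is at most $\varepsilon^{\alpha-1}/N\le\varepsilon^{1+\alpha}$ if $\alpha\le1$, and at most $1/N$ otherwise. Lemma 4 now gives the risk bound, with no term $1/N$ when $\alpha\le1$.

If $N=T$, then $1/N\le\varepsilon^{2+d/s}\le\varepsilon^{1+\alpha}$. If $d\ge2$ and $\alpha>1$, then $(d-\theta)/s\ge1/s\ge\alpha$, and (5) again gives $1/N\le\varepsilon^{1+\alpha}$. ∎

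### A.3 Proofs for Section 5

All marginals in this section are uniform. We modify the learner so that it enters an absorbing state when its memory would exceed $m$. The modified learner has at most $2^{m+1}$ states, and it agrees with the original unless $M>m$. It therefore suffices to bound its risk from below.

#### A.3.1 Proof of Theorem 3

For each dyadic $h\le1/2$, we construct $n\asymp h^{\theta-d}$ disjoint cubes of side $h$ and regression functions $f_\omega$, $\omega\in\{-1,1\}^n$, with three properties.

(i) Each $f_\omega$ defines a member of $\mathcal P(s,\alpha)$, and $|f_\omega|\le1/2$.

(ii) Any two of the functions agree outside the cubes, and differ by at most $Ch^s$ inside them.

(iii) Cube $b$ contains a fixed set $S_b$ of volume at least $ch^{\alpha s}/n$ on which $\omega_bf_\omega\ge ch^s$.

*The case $\alpha s\le1$.* Take the cells of side $h$ in the slab $\{x_1<w\}$, where $w=h\lfloor h^{\alpha s-1}\rfloor\asymp h^{\alpha s}$. Let $F$ be the union of their boundaries, and let $\Delta$ be the regularized distance to $F$ from Fact B. Set $f_\omega=c\,\omega_b\Delta^s$ in cell $b$, and $f_\omega=c\,\Delta^s$ elsewhere.

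For small $c$, Fact B gives the smoothness. The points of the unit cube within distance $t\le1$ of $F$ have volume at most $Cwt/h$ if $t\le h$, and at most $w+t$ otherwise. Both bounds are at most $Ct^{\alpha s}$, which gives (1). Property (ii) is immediate. For (iii), let $S_b$ be the concentric cube of side $h/2$.

*The case $\alpha s>1$, with $\nu=1/\alpha$ an integer.* Take $n=h^{1-d}$ disjoint cubes with centers $z_b$ on the hyperplane $x_1=1/2$. Fix a smooth function $\psi$ compactly supported in $(-1/2,1/2)^d$, equal to a constant $\psi_0>0$ on $[-1/4,1/4]^d$, and satisfying $|\partial_1^\nu\psi|\le1/2$. Set
$$f_\omega(x)=c\Big[(x_1-\tfrac12)^\nu+h^s\sum_b\omega_b\,\psi\Big(\frac{x-z_b}{h}\Big)\Big].$$

For small $c$, the smoothness holds by scaling, and (ii) is immediate. Since $s>\nu$, we have $\partial_1^\nu f_\omega\ge c/2$, so Fact C gives (1). For (iii), let $S_b$ be the part of the concentric cube of side $h/2$ where $|x_1-\frac12|^\nu\le\psi_0h^s/2$. Its volume is at least $ch^{d-1+\alpha s}$.

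*The information bound.* Draw $\omega$ uniformly. Let $\hat\omega_b$ be the label that $\hat c$ assigns to at least half of $S_b$, and let $\zeta$ be the fraction of indices with $\hat\omega_b\ne\omega_b$. By (iii),
$$\mathcal R(\hat c)\ge c\,\zeta\,h^{s(1+\alpha)}.\tag{9}$$

Let $I$ be the mutual information, in bits, between $\omega$ and the final state. Counting states gives $I\le m+1$. Also, $I$ is at most the largest KL divergence between the laws of the full transcript under two values of $\omega$. By the chain rule, (i) and (ii), each query inside a cube contributes at most $Ch^{2s}$ to this divergence, and nothing else contributes. Hence
$$I\le\min\big\{m+1,\;CNh^{2s},\;CTnh^{2s+d}\big\}.$$

Each of the following choices of $h$, with a small enough constant, makes $I\le n/2$:
$$h\asymp T^{-1/(2s+d)},\qquad h\asymp N^{-1/(2s+d-\theta)},\qquad h\asymp m^{-1/(d-\theta)}\ \ (\text{if }d>\theta).$$
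Take the largest of them.

Fano's inequality for each coordinate and concavity of the binary entropy $H_2$ give $I\ge n(1-H_2(\mathbb E\zeta))$. Thus $\mathbb E\zeta\ge1/10$, and so $\mathbb P(\zeta\ge1/20)\ge1/20$. The last inequality holds for some fixed $\omega$, and (9) completes the proof. ∎

#### A.3.2 Proof of Theorem 4

Let $h$ be the largest dyadic number below $c'(mT\log^2T)^{-1/(2s+2d)}$, for a small constant $c'$. Put $K=h^{-d}$ and $n=\lceil Kh^{\alpha s}/2\rceil\asymp h^{\alpha s-d}$. Let $F$ be the union of the boundaries of all cells of side $h$, with regularized distance $\Delta$.

For $\omega\in\{-1,0,1\}^K$ with at most $n$ nonzero entries, set $f_\omega=c\,\omega_b\Delta^s$ on cell $b$. Fact B gives the smoothness. The points of nonzero cells within distance $t$ of $F$ have volume at most $Ch^{\alpha s}\min\{1,t/h\}\le Ct^{\alpha s}$. So these distributions lie in $\mathcal P^\circ(s,\alpha)$.

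Let $a=Ch^s$ be an upper bound on all $|f_\omega|$. For large $T$ we have $K\le T$ and $\gamma:=2aJ\le1/2$. Cut the stream into at most $2T/K$ blocks of at most $K$ rounds each. The probability that some cell receives more than $J$ points in some block is at most $2T/J!\le0.01$.

Condition on a sequence $x_1,\dots,x_T$ for which this does not happen, and on the learner's randomness. The law of these quantities does not depend on $\omega$.

*Adding one nonzero cell is hard to notice.* Fix $\omega$ with $n-1$ nonzero entries, and a sign $\sigma$. Let $P$ be the law under $\omega$ of the states at the ends of the blocks. For a cell $b$ with $\omega_b=0$, let $P^{b,\sigma}$ be this law after $\omega_b$ is changed to $\sigma$.

Fix a block and the state $w'$ at its start. The state $W$ at its end is then a function of the labels in the block. The likelihood ratio of these labels is $1+Z_b$, where
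$$Z_b=\prod_{t\text{ in the block}:\ x_t\text{ in cell }b}\big(1+\sigma y_t\,c\,\Delta(x_t)^s\big)-1.$$
Under $\omega$, the variables $Z_b$ of the zero cells are independent and centered, and $|Z_b|\le(1+a)^J-1\le\gamma$. With $z_b(w)=\mathbb E[Z_b\mid W=w]$, we have
$$P^{b,\sigma}(w\mid w')=P(w\mid w')\,\big(1+z_b(w)\big).$$

For any vector $\xi$, Jensen's inequality and Hoeffding's lemma give
$$e^{\langle\xi,z(w)\rangle}\le\mathbb E\big[e^{\langle\xi,Z\rangle}\mid W=w\big]\le\frac{e^{\gamma^2\|\xi\|_2^2/2}}{P(w\mid w')}.$$
Taking $\xi=z(w)/\gamma^2$ shows that $\|z(w)\|_2^2\le2\gamma^2\ln(1/P(w\mid w'))$. Averaging over $w$ gives
$$\sum_b\mathbb E\,z_b(W)^2\le2\gamma^2(m+1).$$

We have $\mathbb E z_b(W)=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. So the KL divergence between the two transition laws is at most $\mathbb E z_b(W)^2$.

Apply the chain rule over blocks, and average over the zero cells, of which there are at least $K/2$. For small $c'$,
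$$\operatorname{avg}_b\,\mathrm{KL}(P\,\|\,P^{b,\sigma})\le\frac{8\gamma^2(m+1)T}{K^2}\le CmTJ^2h^{2s+2d}\le0.02.$$
By Pinsker's, Jensen's and the triangle inequalities, the average total variation distance between $P^{b,+}$ and $P^{b,-}$ is at most $0.2$.

*Conclusion.* Now draw $\omega$, a zero cell $b$ and the sign $\sigma$ uniformly, and remove the conditioning. Any guess of $\sigma$ from $b$ and the final state is wrong with probability at least $0.99\cdot0.4>0.39$.

The completed vector is uniform among those with $n$ nonzero entries, and $b$ is uniform among its nonzero cells. Define $S_b$ and $\hat\omega_b$ as in the first case of the previous proof, and let $\zeta$ be the fraction of nonzero cells whose sign is guessed wrongly. Then $\mathbb E\zeta>0.39$, and (9) holds. Hence, for some fixed vector, $\mathcal R(\hat c)\ge ch^{s(1+\alpha)}$ with probability at least $1/20$. ∎

### A.4 Ancillary technical lemmas

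**Lemma 8 (Local fits).** *Inequality (2) holds with $C_1$ depending only on $d,r,\rho,s,\lambda$. Moreover, for $\eta\le1$ there is a routine $\mathrm{Fit}(Q,\eta)$, with the costs stated in Section 2, whose output satisfies $\|\hat p-p_Q\|_Q\le\eta$ with probability at least $1-2e^{-L}$.*

*Proof.* Let $\phi(x)$ be the vector of monomials of degree at most $r$, in coordinates that map $Q$ to the unit cube. In these coordinates the conditional density of $x$ is at least $\rho^{-2}$. Thus $G=\mathbb E[\phi\phi^\top\mid x\in Q]$ has smallest eigenvalue at least some $\mu=\mu(d,r,\rho)>0$. In particular, the supremum norm of a polynomial of degree at most $r$ on $Q$ is at most $C$ times its conditional $L^2$ norm.

Let $\pi$ be a Taylor polynomial of $f$ of degree $k\le r$ at a point of $Q$. Then $p_Q-\pi$ is the projection of $f-\pi$, so $\|p_Q-\pi\|_Q\le C\|f-\pi\|_Q\le C2^{-js}$. This proves (2).

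We have $p_Q=\phi^\top G^{-1}v$, where $v=\mathbb E[y\phi\mid x\in Q]$. The routine queries the first $q$ points that fall in $Q$. The expected number of arrivals in $2\rho K_jq$ rounds is at least $2q$. By a Chernoff bound, fewer than $q$ arrive with probability at most $e^{-q/4}\le e^{-L}$, provided $C_2\ge4$.

The routine accumulates $\phi\phi^\top$ and $y\phi$, rounding each entry of each summand to a multiple of $c''\eta$. For $C_2$ large, Hoeffding's inequality shows that the averages $\hat G,\hat v$ are entrywise within $2c''\eta$ of $G,v$, except with probability $e^{-L}$.

If $c''=c''(d,r,\rho)$ is small, then $\hat G$ has smallest eigenvalue at least $\mu/2$, and $\phi^\top\hat G^{-1}\hat v$ is within $\eta/2$ of $p_Q$ on $Q$. Rounding its coefficients to multiples of $c''\eta$ costs at most another $\eta/2$.

The routine returns $0$ if too few points arrive or the eigenvalue bound fails. It stores a constant number of multiples of $c''\eta$, each of size at most $Cq$. Since $1/\eta\le q$, these take $O(\log q)$ bits. ∎

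**Fact A (Wongkew [18]).** *Let $V$ be the set of zeros in $[0,1]^d$ of a nonzero polynomial of degree at most $D$. For $t\le\sqrt d$, the $t$-neighborhood of $V$ has volume at most $C(d,D)\,t$.*

Taking $t=\sqrt d/n$ shows that $V$ meets at most $C'(d,D)\,n^{d-1}$ cubes of the grid of side $1/n$.

**Fact B (Regularized distance, [16, Chapter VI, Theorem 2]).** *For every nonempty closed set $F\subset\mathbb R^d$ there is a function $\Delta\asymp\mathrm{dist}(\cdot,F)$, smooth off $F$, with $|\partial^\beta\Delta|\le C_\beta\,\mathrm{dist}(\cdot,F)^{1-|\beta|}$. The constants do not depend on $F$.*

We use the following consequence. Let $g=\sigma\Delta^s$, where $\sigma\in\{-1,0,1\}$ is constant on each component of the complement of $F$. Then $|\partial^\beta g|\le C\,\mathrm{dist}(\cdot,F)^{s-|\beta|}$ off $F$ for $|\beta|\le k+1$. So $g$ is $k$ times continuously differentiable, with its derivatives up to order $k$ vanishing on $F$.

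Its derivatives of order $k$ are $(s-k)$-Hölder with a constant depending only on $d$ and $s$. Indeed, if $|x-x'|\le\mathrm{dist}(x,F)/2$, apply the mean value theorem with the bound of order $k+1$. Otherwise both points lie within $3|x-x'|$ of $F$, and the bound of order $k$ applies to each.

**Fact C (Sublevel estimate, [4]).** *If a smooth function $g$ satisfies $g^{(\nu)}\ge1$ on an interval, then the subset where $|g|\le u$ has length at most $C_\nu u^{1/\nu}$.*
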